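# Uniform Recovery of Decaying Sparse Vectors: Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovering all $s$-sparse vectors of $\mathbb C^N$ with one matrix takes at least $2s$ measurements, and restricted isometry conditions take order $s\ln(N/s)$. Both barriers are shown to disappear for vectors whose sorted moduli decay geometrically with a fixed ratio $\mu<1$. With high probability, a single Gaussian matrix with $m=s+O_\mu(\sqrt{s\ln(eN/s)}+\ln N)$ rows allows for the exact recovery of all such vectors. The decoder is a greedy algorithm with pivoting that uses $O(mN^2)$ exact arithmetic operations. When $N/s\to\infty$ and $\ln N=o(s)$, the excess $m-s$ has the best possible order, because a Gaussian matrix becomes injective on this class at
$$m=s+(1+o(1))\sqrt{s\ln(N/s)/\ln(1/\mu)}.$$
The algorithm still succeeds with $(1+o(1))s$ measurements when $o(\sqrt{s/\ln N})$ entries may have comparable moduli. It is robust to measurement error, with an amplification factor that is large, and necessarily so. In the same asymptotic regime, Graded Hard Thresholding Pursuit and Orthogonal Matching Pursuit fail with $(1+o(1))s$ measurements once $N$ exceeds a fixed power of $s$.

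*Key words and phrases:* compressive sensing, uniform sparse recovery, decaying vectors, Gaussian measurements, greedy algorithms, pivoting.

*AMS classification:* 94A12, 65F20, 60B20, 15A29.

## 1 Introduction

We study the reconstruction of a vector $\mathbf x\in\mathbb C^N$ from $\mathbf y=\mathbf A\mathbf x+\mathbf e$, where $\mathbf A\in\mathbb R^{m\times N}$ is a *Gaussian matrix*, i.e., has independent $\mathcal N(0,1/m)$ entries. In the idealized situation, $\mathbf x$ is $s$-sparse and $\mathbf e=\mathbf 0$. In the realistic situation, neither is assumed. A guarantee is *nonuniform* if it concerns a vector chosen before $\mathbf A$ is drawn. It is *uniform* if one draw serves a whole class of vectors.

Call $\mathbf x$ *$\mu$-decaying* if its nonincreasing rearrangement satisfies $x^*_{j+1}\le\mu x^*_j$ for all $j$. Bouchot, Foucart, and Hitczenko [2, Proposition 10] proved that graded hard thresholding pursuit (GHTP) recovers a fixed $\mu$-decaying $s$-sparse vector from $m\asymp\max\{s,\ln N\}$ Gaussian measurements. For orthogonal matching pursuit (OMP), Wen, Zhang, and Yu [12] later obtained $m=(\sqrt s+C_\mu\sqrt{\ln N})^2$. Neither bound contains the customary product of $s$ with a logarithm, but both are nonuniform.

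The uniform guarantees for decaying vectors are more demanding. They assume a restricted isometry condition [4], which forces $m\gtrsim s\ln(N/s)$, or a coherence below $1/s$ [8], which forces $m\gtrsim s^2$ when $N\ge 2m$. Decay is of no help to $\ell_1$-minimization, whose success depends only on signs, so that it needs $m\gtrsim s\ln(N/s)$ as well [5]. Results that tolerate large restricted condition numbers, such as [9], are void when $m<2s$, since $\mathbf A$ then annihilates $2s$-sparse vectors.

This paper shows that decay alone removes the logarithmic factor, and even the factor $2$, in the uniform setting. We allow for much slower decay than a fixed ratio. Say that $\mathbf x$ has *flatness at most $k$* if

$$\|\mathbf x_U\|_1\le k\,\|\mathbf x_U\|_\infty\qquad\text{for every index set }U.\tag{1}$$

A $\mu$-decaying vector has flatness at most $1/(1-\mu)$, and any $s$-sparse vector has flatness at most $s$. Up to absolute constants, the flatness is the largest size of the blocks of comparable entries used in [2] to count iterations.

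The algorithm involves the following quantities. For an index set $T$ of size $t<m$, let $\mathbf P_T$ be the orthogonal projector onto the orthogonal complement of the columns of $\mathbf A$ indexed by $T$. Put
$$\mathbf G_T:=\frac{m}{m-t}\,\mathbf A^*\mathbf P_T\mathbf A .$$
Given an integer $k\ge1$, the *defect* of an index $i\notin T$ is
$$\delta_T(i):=\text{sum of the $k$ largest absolute entries of the $i$th row of }\mathbf G_T-\mathbf I .$$
*Pivoted pursuit* (PP) starts from $S^0=\emptyset$ and $\mathbf x^0=\mathbf 0$. For $n=1,\dots,m$, it performs the following steps.

- **(PP₁)** If some $i\notin S^{n-1}$ has $\delta_{S^{n-1}}(i)>1/4$, let $j_n$ be such an index (a *pivot* iteration). Otherwise, let $j_n\notin S^{n-1}$ index a largest absolute entry of $\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1})$ (a *greedy* iteration).
- **(PP₂)** Set $S^n:=S^{n-1}\cup\{j_n\}$ and $\mathbf x^n:=\operatorname{argmin}\{\|\mathbf y-\mathbf A\mathbf z\|_2,\ \operatorname{supp}(\mathbf z)\subseteq S^n\}$.

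The main result, Theorem 4, states that with high probability (PP) recovers all $s$-sparse vectors of flatness at most $k$ as soon as

$$m\ \ge\ s+C\Big(\sqrt{k\,s\ln(eN/s)}+k^2\ln N\Big).\tag{2}$$

The right-hand side is $(1+o(1))s$ whenever $k^2\ln N=o(s)$. Theorem 5 treats the realistic situation. For $\mu$-decaying vectors that are not sparse, and for $\ln N=o(m)$, it gives a uniform relative error $\mu^{(1-o(1))m}$, see Corollary 6. This is the exponent achieved by an oracle that reads the $m$ largest entries, whereas restricted isometry arguments give $\mu^{cm/\ln(eN/m)}$.

The square-root term in (2) is needed by every decoder. Theorem 7 locates the injectivity threshold of Gaussian matrices on $\mu$-decaying sparse vectors, with its exact constant. It follows that the excess $m-s$ in (2) has the optimal order in two regimes:

- $\mu$ is fixed, $N/s\to\infty$, and $\ln N=o(s)$;
- $k\ge2$ may grow, $N\ge s^2$, and $k^3\ln N=o(s)$.

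Finally, Theorem 10 shows that (GHTP) and (OMP) fail on some decaying vector when $m\ge\max\{s,C\ln N\}$ and $m\ln m\le c\,s\ln(N/s)$. Hence [2, Proposition 10] cannot be made uniform without changing the algorithm.

The idea behind (2) is a count. When $m$ is close to $s$, a support chosen with knowledge of $\mathbf A$ can badly distort the projected columns. Any distortion that could mislead a greedy iteration is visible as a large defect. Along a prescribed sequence of indices, large defects are independent events of probability at most $\exp(-c(m-s)/k)$. Since there are only about $\exp(s\ln(eN/s))$ supports, no run can contain many pivots.

Several ingredients come from earlier work. The defect is a version of Tropp's cumulative coherence [11], applied to the projected columns that appear in [4, 8]. Column pivoting goes back to [3], and the independence just mentioned is Bartlett's decomposition [1]. Treating separately the few coordinates involved in approximate dependencies is also the principle of [10], where the covariance is known and has few outlying eigenvalues.

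We use the following notation:

- $\mathbf a_j$ is the $j$th column of $\mathbf A$, and $\mathbf g_j:=\sqrt m\,\mathbf a_j$;
- $\mathbf A_T$ and $\mathbf x_T$ are restrictions to an index set $T$, whose complement is $\overline T$;
- $C$ and $c$ are positive absolute constants, unless a dependence is indicated.

## 2 Preliminary Results

Three standard Gaussian estimates are needed. First, for $0<t<1$,

$$\mathbb P(|\chi^2_D/D-1|>t)\le2e^{-Dt^2/8},\qquad \mathbb P(\|\mathbf a_j\|_2>2)\le e^{-m/2}.\tag{3}$$

Next, let $\boldsymbol\Gamma$ be an $a\times b$ matrix with independent standard normal entries, $a\ge b$. By [6, Theorem 9.26],

$$\mathbb P\big(\text{some singular value }\sigma\text{ of }\boldsymbol\Gamma\text{ has }|\sigma-\sqrt a|>\sqrt b+t\big)\le2e^{-t^2/2}.\tag{4}$$

Finally, by [7, Proposition 10.4], if $a-b\ge4$ and $\tau\ge1$, then

$$\mathbb P\Big(\|\boldsymbol\Gamma^\dagger\|_{2\to2}>\frac{e\sqrt a}{a-b}\,\tau\Big)\le\tau^{-(a-b)}.\tag{5}$$

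### 2.1 Greedy iterations

The first lemma holds for any real matrix.

**Lemma 1.** *Let $\mathbf x\in\mathbb C^N$ have flatness at most $k$ and let $\mathbf y=\mathbf A\mathbf x+\mathbf e$. Suppose that iteration $n$ of (PP) is greedy. With $T:=S^{n-1}$ and $\omega:=m/(m-n+1)$, every $i\notin T$ satisfies*

$$\big|\omega\,(\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1}))_i-x_i\big|\le\tfrac14\|\mathbf x_{\overline T}\|_\infty+\tfrac12\sqrt{5\omega}\,\|\mathbf e\|_2 .\tag{6}$$

*Consequently,*

$$|x_{j_n}|\ge\tfrac12\|\mathbf x_{\overline T}\|_\infty-\sqrt{5\omega}\,\|\mathbf e\|_2 .\tag{7}$$

*Proof.* The residual is $\mathbf P_T\mathbf y$, so
$$\omega\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1})-\mathbf x_{\overline T}=(\mathbf G_T-\mathbf I)\mathbf x_{\overline T}+\omega\mathbf A^*\mathbf P_T\mathbf e .$$
By (1), the moduli of the entries of $\mathbf x_{\overline T}$ equal $\|\mathbf x_{\overline T}\|_\infty$ times weights in $[0,1]$ whose sum is at most $k$. The $i$th entry of the first term therefore has modulus at most $\delta_T(i)\|\mathbf x_{\overline T}\|_\infty\le\|\mathbf x_{\overline T}\|_\infty/4$.

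For the second term, $\delta_T(i)\le1/4$ gives $\omega\|\mathbf P_T\mathbf a_i\|_2^2=(\mathbf G_T)_{i,i}\le5/4$. The Cauchy–Schwarz inequality then yields (6). To obtain (7), apply (6) to $j_n$ and to the index of a largest absolute entry of $\mathbf x_{\overline T}$. □

### 2.2 Pivot iterations

Given distinct indices $j_1,\dots,j_n$ with $n\le m$, write $T_t:=\{j_1,\dots,j_t\}$ and $D_t:=m-t+1$. Call the step $t$ *exceptional* if $\delta_{T_{t-1}}(j_t)>1/4$. Every pivot iteration is an exceptional step of the sequence produced by (PP). We begin with a sequence that does not depend on $\mathbf A$.

**Lemma 2.** *Let $\mathbf A$ be Gaussian and let $j_1,\dots,j_n$ be fixed. The events "step $t$ is exceptional" are independent. If $D_t\ge 2^{11}k^2\ln(2N)$, the $t$th event has probability at most $\exp(-c_0D_t/k)$, where $c_0:=2^{-10}$.*

*Proof.* Put
$$\rho_t:=\|\mathbf P_{T_{t-1}}\mathbf g_{j_t}\|_2,\qquad \mathbf f_t:=\mathbf P_{T_{t-1}}\mathbf g_{j_t}/\rho_t,\qquad R_{t,\ell}:=\langle\mathbf f_t,\mathbf g_\ell\rangle\quad(\ell\notin T_t).$$
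Condition on $\mathbf g_{j_1},\dots,\mathbf g_{j_{t-1}}$ and on the components of all other columns in their span. This determines the variables attached to the earlier steps. The vectors $\mathbf P_{T_{t-1}}\mathbf g_\ell$, $\ell\notin T_{t-1}$, remain independent standard Gaussian vectors in a space of dimension $D_t$. Thus $\rho_t^2\sim\chi^2_{D_t}$ and the $R_{t,\ell}\sim\mathcal N(0,1)$ are independent of each other and of the earlier steps.

The $j_t$th row of $\mathbf G_{T_{t-1}}-\mathbf I$ has diagonal entry $\rho_t^2/D_t-1$, entries $\rho_tR_{t,\ell}/D_t$ for $\ell\notin T_t$, and zeros elsewhere. This proves the independence.

The step is not exceptional if $|\rho_t^2/D_t-1|\le1/8$ and if any $k$ of the $|R_{t,\ell}|$ sum to at most $\sqrt{D_t}/9$. By (3) and a union bound over indices and signs, it is exceptional with probability at most
$$2e^{-D_t/512}+(2N)^ke^{-D_t/(162k)}\le3e^{-D_t/(512k)}\le e^{-c_0D_t/k}.\qquad\square$$

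The next statement concerns all sequences at once. It takes over the role of the restricted isometry property.

**Proposition 3.** *Let $s,k,p\ge1$ be integers with*

$$p\ge C\Big(\sqrt{k\,s\ln(eN/s)}+k^2\ln N\Big),\qquad s+2p\le m\le N,\tag{8}$$

*where $C$ is a sufficiently large absolute constant. If $\mathbf A$ is Gaussian, then with probability at least $1-e^{-p}$, every sequence of $s+p$ distinct indices has fewer than $p$ exceptional steps.*

*Proof.* Put $n:=s+p$ and $\Lambda:=p^2/k$. Since $D_t>p$ for all $t\le n$, Lemma 2 applies to every step. From (8), we have $n\ge3$ and

$$n\le n\ln(eN/n)\le s\ln(eN/s)+p\ln N\le2\Lambda/C.\tag{9}$$

A direct union bound over all orderings would put $\ln N$ in place of $\ln(eN/s)$ in (8). To avoid this, let $b:=\lceil p\ln n\rceil$, and call step $t$ *early* if $t\le n-b$ and *late* otherwise. A sequence with at least $p$ exceptional steps has at least $p/2$ of them in one of these two groups.

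*Early steps.* These satisfy $D_t\ge p\ln n$. There are $\binom Nn n!$ sequences and at most $2^n$ sets of steps. By Lemma 2 and (9), the probability that some sequence has at least $p/2$ early exceptional steps is at most
$$\binom Nn\,n!\,2^n\exp\Big(-\frac{c_0}2\Lambda\ln n\Big)\le\exp\Big(\Big(\frac6C-\frac{c_0}2\Big)\Lambda\ln n\Big).$$

*Late steps.* Which late steps are exceptional depends only on the set $T_n$ and on the ordered list of late indices. There are at most $\binom Nn n^b$ such data. We apply Lemma 2 to one sequence representing each of them. The probability that some sequence has at least $p/2$ late exceptional steps is then at most
$$\binom Nn\,n^b\,2^n\exp\Big(-\frac{c_0}2\Lambda\Big)\le\exp\Big(\frac{4\Lambda}C+2p\ln^2n-\frac{c_0}2\Lambda\Big).$$
By (9) and $k^2\le p/C$, we have $k^3n\le2p^3/C^2$. Since $\ln^2n\le5n^{1/3}$, this gives $2p\ln^2n\le13\,C^{-2/3}\Lambda$.

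For $C$ large, both probabilities are at most $e^{-c_0\Lambda/4}$. Their sum is at most $e^{-p}$ because $\Lambda\ge Cp$. □

### 2.3 Stopping the (PP) algorithm

In the idealized situation, one may stop at the first greedy iteration $n$ that starts from $\mathbf A\mathbf x^{n-1}=\mathbf y$. This rule does not involve $s$, and it certifies the output. Indeed, let $\mathbf z$ be any solution of $\mathbf A\mathbf z=\mathbf y$ with flatness at most $k$. With $T=S^{n-1}$, inequality (6) gives $\|\mathbf z_{\overline T}\|_\infty\le\|\mathbf z_{\overline T}\|_\infty/4$. Hence $\mathbf z$ is supported on $T$, and it equals $\mathbf x^{n-1}$ if $\mathbf A_T$ is injective. For a Gaussian matrix this is automatic, since any $m$ columns are almost surely linearly independent.

The matrix $\mathbf A^*\mathbf P_T\mathbf A$ undergoes one rank-one update per iteration. With linear-time selection, all defects are found in $O(N^2)$ operations. A complete run therefore takes $O(mN^2)$ arithmetic operations.

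## 3 Uniform Recovery via Pivoted Pursuit

We start with the idealized situation.

**Theorem 4.** *Let $\mathbf A\in\mathbb R^{m\times N}$ be Gaussian and let $s,k,p$ satisfy (8). With probability at least $1-e^{-p}$, every $s$-sparse $\mathbf x\in\mathbb C^N$ of flatness at most $k$ is exactly recovered from $\mathbf y=\mathbf A\mathbf x$ by (PP), which stops after at most $s+p$ iterations.*

*Proof.* On the event of Proposition 3, at least $s+1$ of the first $s+p$ iterations are greedy, whatever $\mathbf y$ is. By (7), each greedy iteration selects a new index of $\operatorname{supp}(\mathbf x)$ as long as one is left. The residual thus vanishes at the start of the $(s+1)$st greedy iteration at the latest. By Subsection 2.3, the output is $\mathbf x$. □

For $\mu$-decaying vectors, take $k=\lceil1/(1-\mu)\rceil$ to obtain the number of measurements stated in the abstract. As a second example, vectors with $x_j^*=\exp(-j^\beta)$ for $j\le s$, where $0<\beta\le1$, have flatness at most $1+s^{1-\beta}/\beta$. If $\beta>1/2$ and $N$ is polynomial in $s$, they are all recovered from $(1+o(1))s$ measurements.

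In the realistic situation, no assumption is made on the sparsity of $\mathbf x$ or on the size of $\mathbf e$.

**Theorem 5.** *Under the hypotheses of Theorem 4, put $n:=s+p$ and $\omega:=m/(m-n)$. With probability at least $1-3e^{-p/2}$, for all $\mathbf x\in\mathbb C^N$ of flatness at most $k$ and all $\mathbf e\in\mathbb C^m$, the $n$th iterate of (PP) with $\mathbf y=\mathbf A\mathbf x+\mathbf e$ satisfies*

$$\|\mathbf x_{\overline{S^n}}\|_\infty\le2x^*_{s+1}+5\sqrt\omega\,\|\mathbf e\|_2,\tag{10}$$

$$\|\mathbf x-\mathbf x^n\|_2\le35\,k\,\omega^{3/2}\Big(\frac{eN}n\Big)^{2n/(m-n)}\big(x^*_{s+1}+\|\mathbf e\|_2\big).\tag{11}$$

*Proof.* Put $T:=S^n$ and $\xi:=\|\mathbf x_{\overline T}\|_\infty$. On the event of Proposition 3, at least $s+1$ of the first $n$ iterations are greedy. Since the index sets increase, (7) shows that each of them selects an entry of modulus at least $\xi/2-\sqrt{5\omega}\|\mathbf e\|_2$. This quantity is therefore at most $x^*_{s+1}$, which proves (10).

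Let $\tau:=(eN/n)^{2n/(m-n)}$. By (5), all sets $U$ of size $n$ satisfy $\|\mathbf A_U^\dagger\|_{2\to2}\le e\omega\tau$, except with probability at most $(eN/n)^{-n}\le e^{-p}$. By (3), all columns have norm at most $2$, except with probability at most $Ne^{-m/2}\le e^{-p/2}$.

On these events, the identity $\mathbf x-\mathbf x^n=\mathbf x_{\overline T}-\mathbf A_T^\dagger(\mathbf A\mathbf x_{\overline T}+\mathbf e)$ and the bound $\|\mathbf x_{\overline T}\|_1\le k\xi$ give
$$\|\mathbf x-\mathbf x^n\|_2\le k\xi+e\omega\tau\,(2k\xi+\|\mathbf e\|_2).$$
Substituting (10) yields (11). □

When $m=(1+\varepsilon)s$ and $p=o(s)$, the constants in (10) stay bounded, and the factor in (11) is $O_\varepsilon(k)\,(eN/s)^{O(1/\varepsilon)}$. The latter grows quickly as $m$ approaches $s$. Remark 9 shows that such growth affects every decoder.

**Corollary 6.** *Let $\mu\in(0,1)$ and $C_\mu\ln N\le m\le N$, and let $\mathbf A$ be Gaussian. There is an $n\le m$, depending only on $\mu,m,N$, for which the following holds with probability at least $1-3/N$. For every $\mu$-decaying $\mathbf x\in\mathbb C^N$, (PP) with $k=\lceil1/(1-\mu)\rceil$ and $\mathbf y=\mathbf A\mathbf x$ gives*
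$$\|\mathbf x-\mathbf x^n\|_2\le\mu^{\,m-C_\mu\sqrt{m\ln(eN/m)}}\;x_1^* .$$

*Proof.* Let $Q:=\sqrt{m\ln(eN/m)}$. Then $\ln N\le\ln m+\ln(eN/m)\le2Q$. Choose $p:=\lceil3Ck^2Q\rceil$ and $s:=m-2p$, which is positive if $C_\mu$ is large enough. Condition (8) holds. In (11), we have $x^*_{s+1}\le\mu^{m-2p}x_1^*$, and the factor in front is at most $35km^{3/2}\exp(2Q^2/p)=\exp(O_\mu(Q))$. □

## 4 Uniform Recovery via Arbitrary Decoders

Some decoder recovers all vectors of a class if and only if $\mathbf A$ is injective on that class. The following theorem determines when this happens.

**Theorem 7.** *Let $s,N,\mu$ vary so that $N/s\to\infty$, $\mu\in(0,1)$ stays bounded away from $0$, and*
$$d_*:=\sqrt{\frac{s\ln(N/s)}{\ln(1/\mu)}}$$
*satisfies*

$$d_*\ln N=o(s\ln(N/s)),\qquad d_*^2=o(N).\tag{12}$$

*Fix $\varepsilon\in(0,1)$. The probability that a Gaussian matrix $\mathbf A\in\mathbb R^{m\times N}$ is injective on the $\mu$-decaying $s$-sparse vectors of $\mathbb C^N$*

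- *tends to $1$ if $m\ge s+(1+\varepsilon)d_*$;*
- *tends to $0$ if $m\le s+(1-\varepsilon)d_*$.*

For fixed $\mu$ and $N/s\to\infty$, condition (12) holds as soon as $\ln N=o(s)$. It also holds for $\mu=1-1/k$ when $k\ge2$, $N\ge s^2$, and $k^3\ln N=o(s)$. In both cases, $d_*$ has the same order as the excess in (2). This justifies the optimality claims of the introduction.

The negative half relies on the existence of kernel vectors with prescribed behavior on a few coordinates. We obtain them by the second moment method.

**Lemma 8.** *Let $\varepsilon\in(0,1)$, let $D$ be an integer with $1\le D\le\varepsilon m/32$, and suppose that $q:=\lfloor N/m\rfloor\ge2$. Fix an index set $V$ of size $D+1$ and a compact set $Z\subseteq[-1,1]^V$ of positive volume. Except with probability at most*

$$2e^{-m/32}+\frac{8D^2}{\varepsilon mq}+\frac{2^me^{3(D+1)}}{q^{(1-\varepsilon)m}\operatorname{vol}(Z)},\tag{13}$$

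*a Gaussian matrix has a nonzero kernel vector $\mathbf v$ with $\mathbf v_V\in Z$ that is supported on $V\cup H$ for some $H\subseteq\overline V$ of size $m-D$.*

*Proof.* By (4), the singular values of $\mathbf A_V$ lie in $[1/2,3/2]$, except with probability at most $2e^{-m/32}$. We condition on such a matrix $\mathbf A_V$ and denote its range by $E$.

*The target set.* Let $\Omega$ be the set of lines in $E$ spanned by the vectors $\mathbf A_V\mathbf z$, $\mathbf z\in Z\setminus\{\mathbf 0\}$. Let $\nu$ be its measure under the uniform distribution on lines. If $\mathbf g$ is a standard Gaussian vector in $E$, then $\mathbf A_V^\dagger\mathbf g$ has density
$$(2\pi)^{-(D+1)/2}\det(\mathbf A_V^*\mathbf A_V)^{1/2}\exp(-\|\mathbf A_V\mathbf z\|_2^2/2).$$
On $[-1,1]^V$, this density is at least $e^{-3(D+1)}$. Hence

$$\nu\ge e^{-3(D+1)}\operatorname{vol}(Z).\tag{14}$$

Put $h:=m-D$. Choose $h$ disjoint groups of $q$ indices in $\overline V$, which is possible since $hq+D+1\le mq\le N$. A *transversal* is a set $H$ consisting of one index from each group. Almost surely, $\operatorname{range}(\mathbf A_H)\cap E$ is a line $L_H$. By rotation invariance, this line is uniformly distributed in $E$. Let $X$ be the number of transversals with $L_H\in\Omega$. Then $\mathbb EX=q^h\nu$, and it suffices to bound $\mathbb P(X=0)$.

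*Two transversals.* Let $H$ and $H'$ have an intersection $J$ of size $j$, and assume that $M:=m-j\ge\varepsilon m$. Conditionally on $\mathbf A_J$, the lines $L_H$ and $L_{H'}$ are independent and identically distributed.

The map $\mathbf B:=\mathbf P_J|_E$ is almost surely injective. The line $\mathbf BL_H$ is the intersection of $\mathbf BE$ with a uniformly random subspace of codimension $D$ in the range of $\mathbf P_J$, so it is uniform in $\mathbf BE$. By the change of variables $\mathbf u\mapsto\mathbf B\mathbf u/\|\mathbf B\mathbf u\|_2$ on the unit sphere, the conditional density of $L_H$ with respect to the uniform distribution is
$$\varphi(\mathbf u)=\frac{\det(\mathbf B^*\mathbf B)^{1/2}}{\|\mathbf B\mathbf u\|_2^{D+1}},\qquad\mathbf u\in E,\ \|\mathbf u\|_2=1 .$$
The value of $\mathbb E\varphi(\mathbf u)^2$ does not depend on $\mathbf u$. The Cauchy–Schwarz inequality gives

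$$\mathbb P(L_H\in\Omega,\ L_{H'}\in\Omega)=\mathbb E\Big(\int_\Omega\varphi\Big)^2\le\nu^2\,\mathbb E\varphi(\mathbf u)^2.\tag{15}$$

To compute this expectation, set $F(\mathbf Y):=\det(\mathbf Y^*\mathbf Y)/\|\mathbf y_1\|_2^{2D+2}$ for a matrix $\mathbf Y$ with $D+1$ columns, the first of which is $\mathbf y_1$. If $\mathbf Y$ is a standard Gaussian $M\times(D+1)$ matrix, Gram–Schmidt orthogonalization expresses $F(\mathbf Y)$ as $(\chi^2_M)^{-D}\prod_{i=1}^D\chi^2_{M-i}$ with independent factors. Therefore
$$\mathbb EF(\mathbf Y)=\Phi(M):=\prod_{i=1}^D\frac{M-i}{M-2i}.$$

Now let $\boldsymbol\Gamma=\mathbf Q\mathbf R$ be the QR factorization of a standard Gaussian $m\times(D+1)$ matrix, and let $\mathbf P$ be a fixed orthogonal projector of rank $M$. The frame $\mathbf Q$ is uniformly distributed and independent of $\mathbf R$. In particular, $F(\mathbf P\mathbf Q)$ has the law of $\varphi(\mathbf u)^2$. Since $\mathbf R$ is upper triangular, we have $F(\mathbf P\boldsymbol\Gamma)=F(\mathbf P\mathbf Q)F(\mathbf R)$, and also $F(\mathbf R)=F(\boldsymbol\Gamma)$. Taking expectations and using $M\ge4D$, we obtain

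$$\mathbb E\varphi(\mathbf u)^2=\frac{\Phi(M)}{\Phi(m)}\le\prod_{i=1}^D\Big(1+\frac{ij}{(M-2i)(m-2i)}\Big)\le e^{\theta j},\qquad\theta:=\frac{4D^2}{\varepsilon m^2}\le1.\tag{16}$$

*The second moment.* The overlap $j$ of two independent uniform transversals is binomial with parameters $h$ and $1/q$. For $j\le(1-\varepsilon)m$, we use (15) and (16). For larger $j$, we bound the joint probability by $\nu$. This gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\Big(1+\frac{e^\theta-1}q\Big)^h+\frac{2^hq^{-(1-\varepsilon)m}}\nu\le e^\alpha+\beta,$$
where $\alpha$ and $\beta$ are the second and third terms of (13), and where (14) was used. We conclude that
$$\mathbb P(X=0)\le1-\frac{(\mathbb EX)^2}{\mathbb EX^2}\le1-\frac1{e^\alpha+\beta}\le\alpha+\beta .\qquad\square$$

*Proof of Theorem 7.* Write $L:=\ln(N/s)$ and $\lambda:=\ln(1/\mu)$, so that $\lambda d_*^2=sL$. Since $\lambda$ is bounded and $L\le\ln N$, the hypotheses imply
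$$d_*\to\infty,\qquad d_*=o(s),\qquad\ln N=o(s),\qquad\frac1{1-\mu}\le1+\frac1\lambda=o(N).$$
Adding rows preserves injectivity, so it suffices to treat the extreme value of $m$ in each case.

*Below the threshold.* Let $m=s+d$ with $d=\lfloor(1-\varepsilon)d_*\rfloor$, and put $w:=d+1$. Take disjoint index sets $W,W'$ of size $w$, and set $V:=W\cup W'$ and $D:=2w-1$. Let $Z$ consist of the $\mathbf z\in[-1,1]^V$ for which $\mathbf z_W$ and $\mathbf z_{W'}$ are both $\mu$-decaying.

The region $\{0\le t_1\le1,\ 0\le t_{i+1}\le\mu t_i\}$ of $\mathbb R^w$ has volume $\mu^{w(w-1)/2}/w!$. Accounting for permutations, we get
$$\operatorname{vol}(Z)\ge\mu^{w(w-1)}=\exp\big(-((1-\varepsilon)^2+o(1))sL\big).$$
The first two terms of (13) tend to $0$ by (12). The logarithm of the third term is at most
$$\big((1-\varepsilon)^2-(1-\varepsilon)+o(1)\big)sL\to-\infty.$$
With probability tending to $1$, Lemma 8 thus provides a kernel vector $\mathbf v$ and a set $H$ of size $m-D=s-w$.

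Let $\mathbf u$ be supported on $H$, with entries $B,B^2,\dots,B^{s-w}$. For $B$ large enough, the vectors
$$\mathbf x:=\mathbf u+\mathbf v_{H\cup W}\qquad\text{and}\qquad\mathbf x':=\mathbf u-\mathbf v_{W'}$$
are $\mu$-decaying and $s$-sparse. Their difference is $\mathbf v\ne\mathbf 0$, so injectivity fails.

*Above the threshold.* Let $m=s+d$ with $d=\lceil(1+\varepsilon)d_*\rceil$. With probability tending to $1$, all columns have norm at most $2$ and any $m$ of them are linearly independent. We work on this event.

Suppose that two distinct vectors $\mathbf x,\mathbf x'$ of the class, with supports $S,S'$, have the same image. Then $\operatorname{card}(S\cup S')>m$. Hence $S\setminus S'$ and $S'\setminus S$ each have more than $d$ elements, and $H:=S\cap S'$ has fewer than $s-d$. In particular, $\mathbf P_H$ has rank at least $2d$.

The restriction of $\mathbf x-\mathbf x'$ to $\overline H$ is annihilated by $\mathbf P_H\mathbf A$, and it is a union of two $\mu$-decaying sequences. Sort its entries, divide by the largest one, and take real parts. This produces distinct indices $j_1,j_2,\ldots\notin H$ and real numbers $t_i$ with
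$$t_1=1,\qquad|t_i|\le\mu^{\lceil i/2\rceil-1},\qquad\mathbf P_H\sum_it_i\mathbf a_{j_i}=\mathbf 0 .$$
Discard the terms with $i>2d$ and round $t_2,\dots,t_{2d}$ toward zero to multiples of $\mu^d$. For $N$ large, the resulting coefficients $\tilde t_i$ satisfy

$$\Big\|\mathbf P_H\sum_{i\le2d}\tilde t_i\mathbf a_{j_i}\Big\|_2\le4\Big(d+\frac1{1-\mu}\Big)\mu^d\le N\mu^d.\tag{17}$$

Fix the data $H,(j_i),(\tilde t_i)$ and condition on $\mathbf A_H$. The vector in (17) is then an isotropic Gaussian vector in dimension at least $2d$, with coordinate variance at least $1/m$. So (17) has probability at most $(\sqrt m\,N\mu^d)^{2d}$. The number of possible data is at most
$$\Big(\frac{eN}s\Big)^sN^{2d}\prod_{i=1}^{2d}3\mu^{\lceil i/2\rceil-1-d}=\Big(\frac{eN}s\Big)^s(3N)^{2d}\mu^{-d(d+1)}.$$
The logarithm of the union bound is therefore at most
$$sL+s-\lambda d(d-1)+O(d\ln N)=\big(1-(1+\varepsilon)^2+o(1)\big)sL,$$
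which tends to $-\infty$. □

**Remark 9.** Lemma 8 also shows that the power of $N/s$ in (11) has an exponent of the right order. Let $m\ge s$ and $D:=m-s+1$. Assume that $s\to\infty$, $N/s\to\infty$, $D=o(s)$, and $D^2=o(N)$. Apply the lemma with
$$\varepsilon=1/4,\qquad Z=[1/2,1]\times[-t,t]^D,\qquad t:=(N/s)^{-s/(2D)}.$$
With probability tending to $1$, deleting the $D$ small entries of the kernel vector leaves an $s$-sparse $\mathbf v'$ with $\|\mathbf v'\|_2\ge1/2$ and $\|\mathbf A\mathbf v'\|_2\le\frac32t\sqrt D$.

As in the proof above, $\mathbf v'=\mathbf x'-\mathbf x$ for two $\mu$-decaying $s$-sparse vectors with arbitrarily large entries. The data $\mathbf A\mathbf x'$ are exact measurements of $\mathbf x'$, and they are also measurements of $\mathbf x$ with error $\mathbf A\mathbf v'$. Any decoder whose error on the class is at most $K\|\mathbf e\|_2$ must therefore have
$$K\ge\frac1{3\sqrt D}\Big(\frac Ns\Big)^{s/(2D)}.$$

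## 5 Failure of Uniform Recovery via Graded Hard Thresholding Pursuit

Recall that (OMP) is (PP) without pivot iterations. In (GHTP), the set $S^n$ indexes $n$ largest absolute entries of $\mathbf x^{n-1}+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1})$, and the least-squares step is unchanged. Both algorithms can be made to miss a column that lies very close to the span of the columns already found.

**Theorem 10.** *Let $s\ge2$ and let $\mathbf A\in\mathbb R^{m\times N}$ be Gaussian, with*
$$m\ge\max\{s,\,C\ln N\}\qquad\text{and}\qquad m\ln m\le c\,s\ln(N/s).$$
*With probability at least $1-C/N$, there exists for every $\mu\in(0,1)$ a $\mu$-decaying $s$-sparse vector $\mathbf x$ such that (GHTP) and (OMP), applied to $\mathbf y=\mathbf A\mathbf x$, give $\mathbf x^n\ne\mathbf x$ for all $n\le m$.*

*Proof.* The hypotheses imply $N\ge s\,m^{1/c}$. For $c$ small, this gives $N>4m^2$ and $q:=\lfloor N/s\rfloor\ge\sqrt N/2$.

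Put $h:=\lfloor s/2\rfloor$ and fix disjoint groups $I_1,\dots,I_h\subseteq\{2,\dots,N\}$ of size $q$. We construct $T_t=\{j_1,\dots,j_t\}$ recursively, starting from $T_0=\emptyset$. With $\mathbf b_t:=\mathbf P_{T_t}\mathbf g_1$, let $j_t$ maximize $|\langle\mathbf g_\ell,\mathbf b_{t-1}\rangle|/\|\mathbf b_{t-1}\|_2$ over $\ell\in I_t$, and denote the maximum by $\xi_t$. Define $\rho_t$ and $\mathbf f_t$ as in the proof of Lemma 2. The following properties hold with probability at least $1-C/N$.

(a) *$\|\mathbf g_1\|_2^2\le4m$, and $m/4\le\rho_t^2\le4m$ for all $t$.* The projector $\mathbf P_{T_{t-1}}$ has rank at least $m/2$ and is independent of the columns in $I_t$. So (3) and a union bound apply.

(b) *$\sqrt{\ln q}\le\xi_t\le3\sqrt{\ln N}$ for all $t$.* Each $\xi_t$ is the largest modulus among $q$ independent standard normal variables. The lower bound fails with probability at most $\exp(-c'q^{1/3})$, for an absolute constant $c'>0$. The upper bound fails with probability at most $2qN^{-9/2}$.

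(c) *$|\langle\mathbf f_t,\mathbf g_\ell\rangle|\le12\sqrt{\ln N}<\rho_t$ for all $t$ and all $\ell\notin T_t$.* For $\ell=1$, the left-hand side equals $\xi_t\|\mathbf b_{t-1}\|_2/\rho_t\le4\xi_t$. If $\ell$ is an unselected index of a group $I_\tau$ with $\tau\le t$, the construction has used only the component of $\mathbf g_\ell$ along $\mathbf b_{\tau-1}$. That component has length at most $\xi_\tau$, and the orthogonal component is conditionally standard Gaussian. All other columns outside $T_t$ are independent of $\mathbf f_t$. A union bound at level $3\sqrt{\ln N}$ gives the claim.

(d) *For every $\mathbf r\in\mathbb R^m$, at least $m$ indices $\ell\ne1$ satisfy $|\langle\mathbf g_\ell,\mathbf r\rangle|\ge\|\mathbf r\|_2/4$.* Form $m$ disjoint blocks of $4m$ vectors $\mathbf g_\ell$ with $\ell\ne1$. By (4), every block has smallest singular value at least $\sqrt m/2$, except with probability at most $2me^{-m/8}$. Each block then contains one such index.

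The recursion $\|\mathbf b_t\|_2^2=\|\mathbf b_{t-1}\|_2^2(1-\xi_t^2/\rho_t^2)$, together with (a) and (b), gives for $c$ small

$$\|\mathbf b_h\|_2^2\le4m\exp\Big(-\frac{h\ln q}{4m}\Big)<\frac1{16}.\tag{18}$$

Define $\mathbf x$ by $x_1=1$, by $x_{j_t}=B^{h+1-t}$ for $t\le h$, and by zero elsewhere. It is $s$-sparse, and it is $\mu$-decaying for $B\ge1/\mu$. We let $B\to\infty$ with $\mathbf A$ fixed.

First let $n\le h$ and suppose that $S^{n-1}=T_{n-1}$. Then
$$\mathbf x^{n-1}=\mathbf x_{T_{n-1}}+O(B^{h+1-n}),\qquad \mathbf y-\mathbf A\mathbf x^{n-1}=B^{h+1-n}\mathbf P_{T_{n-1}}\mathbf a_{j_n}+O(B^{h-n}).$$
By (c), the column most correlated with the residual is $\mathbf a_{j_n}$. The entries of $\mathbf x^{n-1}$ on $T_{n-1}$ are of larger order than all these correlations. Hence $S^n=T_n$ for both algorithms.

Next let $h<n\le m$, and suppose that $T_h\subseteq S^{n-1}$ and $1\notin S^{n-1}$. The residual is $\mathbf r=\mathbf P_{S^{n-1}}\mathbf a_1\ne\mathbf 0$, and $\mathbf x^{n-1}=\mathbf x_{T_h}+O(1)$ uniformly over the finitely many possible sets $S^{n-1}$. Thus $T_h\subseteq S^n$. By (18),
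$$|\langle\mathbf g_1,\mathbf r\rangle|=|\langle\mathbf b_h,\mathbf r\rangle|<\|\mathbf r\|_2/4.$$
The $m$ indices given by (d) lie outside $S^{n-1}$, because their columns are not orthogonal to $\mathbf r$. Both algorithms rank them all ahead of the index $1$, so $1\notin S^n$.

By induction, $x^n_1=0\ne x_1$ for all $n\le m$. □

Two questions remain. We do not know whether the constant in Theorem 7 can be attained in polynomial time. Nor do we know whether $(1+o(1))s$ Gaussian measurements permit uniform recovery in polynomial time when the flatness is much larger than $\sqrt s$.
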